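# When Is Douglas–Rachford Splitting a Descent Method for the D-Gap Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita, Taji and Fukushima reformulated the variational inequality problem as the unconstrained minimization of a function $g_{\alpha\beta}$, built from parameters $0<\alpha<\beta$ and a distance function $\phi$. We determine which of these functions never increase along the Douglas–Rachford method with stepsize $\rho$ and relaxation parameter $\theta$. For $\phi(x,y)=\frac12\|x-y\|^2$, this property holds for every closed convex set and every continuous monotone mapping if $\rho=1/\sqrt{\alpha\beta}$ and $\theta+\sqrt{\beta/\alpha}\le3$. In dimension $n\ge2$, both conditions are necessary on each closed convex set that is not affine, even if only gradients of strongly convex quadratics are considered. Also for $n\ge2$, no distance other than a multiple of $\|x-y\|^2$ has the property on all sets.

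**Key words:** Variational inequality problems, D-gap function, Douglas–Rachford splitting, descent method.

## 1. Introduction

Let $S\subset R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$ be continuous. The variational inequality problem (VIP) asks for a point $x\in S$ with

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in S.$$

We are concerned with monotone $F$, that is, $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$.

VIP becomes an unconstrained minimization problem when two regularized gap functions are subtracted. For $0<\alpha<\beta$, put

$$f_\gamma(x)=\max_{y\in S}\{\langle F(x),x-y\rangle-\gamma\phi(x,y)\},\qquad g_{\alpha\beta}=f_\alpha-f_\beta .$$

When $\phi(x,y)=\frac12\|x-y\|^2$, the function $f_\gamma$ is that of Fukushima [4], and $g_{\alpha\beta}$ is now called the D-gap function. The case $\alpha\beta=1$ is due to Peng [12] and extends the implicit Lagrangian of Mangasarian and Solodov [9]. Yamashita, Taji and Fukushima [19] allowed arbitrary $\alpha<\beta$ and any distance $\phi$ in the class of Wu et al. [18]. They also gave a descent method, which requires strong monotonicity and a line search. For merely monotone $F$, the function can have stationary points that are not solutions. Later descent methods therefore change the function during the iteration [1, 15], or assume a restricted form of strong monotonicity [6].

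The Douglas–Rachford method [3, 7] converges on every solvable monotone VIP, and it is defined without reference to a gap function. Let $P_S$ be the projection onto $S$. Given a stepsize $\rho>0$ and a relaxation parameter $\theta>0$, one step takes $x$ to the solution $x^+=T(x)$ of

$$x^++\rho F(x^+)=x+\rho F(x)-\theta e,\qquad e=x-P_S(x-\rho F(x)).\tag{1}$$

This is the usual iteration in the variable $u=x+\rho F(x)$, and $\theta=1$ is the unrelaxed method. For $\theta\le2$, the distance of $u$ to each fixed point and the nonsmooth residual $\|e\|$ are nonincreasing [2, 5]. When $F$ is a Lipschitz continuous gradient and $\rho$ is small, the Douglas–Rachford envelope decreases as well [11, 16].

We ask whether (1) is also a descent method for $g_{\alpha\beta}$, and for which choices of $(\phi,\alpha,\beta)$. To our knowledge this question has not been considered. For $\phi(x,y)=\frac12\|x-y\|^2$ the answer is governed by the conditions

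$$\rho=\frac1{\sqrt{\alpha\beta}},\qquad \theta+\sqrt{\beta/\alpha}\le3.\tag{2}$$

Under (2), the D-gap function is nonincreasing along (1) for every $S$ and every continuous monotone $F$ (Theorem 3.1). For $n\ge2$, both conditions are necessary on each non-affine set $S$ (Theorem 4.1), and no non-Euclidean distance works on all sets (Theorem 4.2). Thus the exact range for the unrelaxed method is $\beta\le4\alpha$, and no relaxation works when $\beta\ge9\alpha$. The known monotonicity of $\|e\|$ is recovered in the limit $\beta/\alpha\to1$. In Section 5 we use the result to safeguard arbitrary minimization steps on $g_{\alpha\beta}$ when $F$ is strictly monotone.

The sufficiency proof is a weighted sum of normal cone inequalities followed by a sum of squares. This style of argument comes from performance estimation and Lyapunov analysis [14, 17].

## 2. Basic properties of the merit function

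As in [18, 19], the distance $\phi:R^{2n}\to R$ is subject to the following conditions.

- **C.1** $\phi$ is continuously differentiable.
- **C.2** $\phi\ge0$.
- **C.3** $\phi(x,\cdot)$ is strongly convex, with a modulus independent of $x$.
- **C.4** $\phi$ vanishes exactly on the diagonal $x=y$.

It is convenient to treat $F(x)$ as an independent vector $v$. Let $y_\gamma=y_\gamma(x,v)$ be the maximizer of $\langle v,x-y\rangle-\gamma\phi(x,y)$ over $y\in S$. Let $G(x,v)$ be the maximum value for $\gamma=\alpha$ minus that for $\gamma=\beta$, so that $g_{\alpha\beta}(x)=G(x,F(x))$. The maximizers are unique and continuous in $(x,v)$. By Danskin's theorem, $G$ is continuously differentiable, with

$$\nabla_vG=y_\beta-y_\alpha,\qquad \nabla_xG=\beta\nabla_x\phi(x,y_\beta)-\alpha\nabla_x\phi(x,y_\alpha).\tag{3}$$

By [19, Proposition 3.1 and Theorem 3.2], the zeros of $g_{\alpha\beta}$ are exactly the solutions of VIP, and

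$$(\beta-\alpha)\phi(x,y_\beta)\le G(x,v)\le(\beta-\alpha)\phi(x,y_\alpha).\tag{4}$$

For continuous monotone $F$, the mapping $I+\rho F$ is a bijection with nonexpansive inverse [10]. Hence $T$ is well defined and continuous.

Replacing $(F,\alpha,\beta,\rho)$ by $(\rho F,\rho\alpha,\rho\beta,1)$ multiplies $g_{\alpha\beta}$ by $\rho$ and leaves $T$ unchanged. **In all lemmas, propositions and proofs we therefore take $\rho=1$.** Then (2) reads $\alpha\beta=1$, $\beta+\theta\le3$. With $\xi=x^+-x$ and $\eta=F(x^+)-F(x)$, the step (1) becomes

$$\xi+\eta=-\theta e,\qquad e=e(x,v)=x-P_S(x-v).\tag{5}$$

For the rest of this section and in Section 3, let $\phi(x,y)=\frac12\|x-y\|^2$. Call $p=(y,w)$ a *normal pair* if $y\in S$ and $w$ is normal to $S$ at $y$. Since $y_\gamma=P_S(x-v/\gamma)$, each

$$p_\gamma=(y_\gamma,w_\gamma),\qquad w_\gamma=\gamma(x-y_\gamma)-v,$$

is a normal pair, and $e=x-y_1=v+w_1$. For normal pairs $p,p'$ define

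$$D(p,p')=\langle w,y-y'\rangle\ge0 .$$

Any three normal pairs satisfy

$$D(p,p'')=D(p,p')+D(p',p'')+\langle w-w',y'-y''\rangle\ge\langle w-w',y'-y''\rangle.\tag{6}$$

**Lemma 2.1** *Let $\alpha\beta=1$, and put $a=x-y_\alpha$, $b=\beta(x-y_\beta)$. Then*

$$G(x,v)=D(p_\alpha,p_\beta)+\tfrac\alpha2(\|a\|^2+\|b\|^2)-\alpha^2\langle a,b\rangle,\tag{7}$$

$$G(x,v)=-D(p_\beta,p_\alpha)-\tfrac\alpha2(\|a\|^2+\|b\|^2)+\langle a,b\rangle.\tag{8}$$

*Moreover, $G(x,v)\le(\beta-1)\|e\|^2$.*

**Proof.** The identities follow by comparing

$$G=\langle v,a-\alpha b\rangle-\tfrac\alpha2\|a\|^2+\tfrac\alpha2\|b\|^2$$

with $D(p_\alpha,p_\beta)=\langle\alpha a-v,\alpha b-a\rangle$ and $D(p_\beta,p_\alpha)=\langle b-v,a-\alpha b\rangle$.

For $y\in S$ we have $\langle v,x-y\rangle\le\langle e,x-y\rangle-\langle w_1,e\rangle$, because $v=e-w_1$ and $\langle w_1,y_1-y\rangle\ge0$. So the first maximum in $G$ is at most $\frac\beta2\|e\|^2-\langle w_1,e\rangle$. Taking $y=y_1$ shows that the second is at least $\langle v,e\rangle-\frac\beta2\|e\|^2$. Subtracting gives the bound. □

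## 3. Descent property

Throughout this section, except in the statement of Theorem 3.1, we assume $\alpha\beta=1$ and $\beta+\theta\le3$. We use the constants

$$A=1-\alpha,\qquad B=\beta-1,\qquad c=\beta-\alpha=A+B,\qquad H=B+\theta\le2,$$

$$\Lambda=A+H=c+\theta,\qquad \tau=A/\Lambda,\qquad \kappa=\theta(A+2)/4 .$$

They satisfy

$$A=\alpha B,\qquad AB=B-A,\qquad c=(1+\beta)A=(1+\alpha)B.\tag{9}$$

Since $(A+H)/H^2$ decreases in $H$ and $H\le2$, we also have

$$\kappa\le\theta\Lambda/H^2.\tag{10}$$

Fix $(x,v)$ and $(\xi,\eta)$. A superscript $+$ marks quantities evaluated at $(x+\xi,v+\eta)$.

The first lemma contains all the geometry that is needed. It links the four pairs that determine $G$ and $G^+$ through the pair $p_1$, which determines the step.

**Lemma 3.1** *Let $Y=y_\beta-y_\alpha^+$ and $W=w_\beta^+-w_\alpha$. Then*

$$D(p_\alpha,p_\beta)+D(p_\beta^+,p_\alpha^+)\ \ge\ \frac c\Lambda\langle W,Y\rangle+\kappa\,\langle w_\alpha-w_1+\tau W,\ y_1-y_\beta+\tau Y\rangle .$$

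**Proof.** Consider the nonnegative numbers

$$d_{11}=D(p_\alpha,p_\beta),\quad d_{12}=D(p_\alpha,p_\alpha^+),\quad d_{21}=D(p_\beta^+,p_\beta),\quad d_{22}=D(p_\beta^+,p_\alpha^+).$$

By definition, $d_{11}+d_{22}-d_{12}-d_{21}=\langle W,Y\rangle$. As $\Lambda=c+\theta$, it follows that

$$d_{11}+d_{22}=\frac c\Lambda\langle W,Y\rangle+\frac\theta\Lambda(d_{11}+d_{22})+\frac c\Lambda(d_{12}+d_{21}).\tag{11}$$

Apply (6) to each $d_{ij}$ with middle pair $p'=p_1$, and average the four inequalities. This gives

$$(1-\tau)^2d_{11}+\tau(1-\tau)(d_{12}+d_{21})+\tau^2d_{22}\ \ge\ \langle w_\alpha-w_1+\tau W,\ y_1-y_\beta+\tau Y\rangle.\tag{12}$$

Now $1-\tau=H/\Lambda$, $A\le H$ and $\theta\le H$. Hence (10) yields

$$\kappa\tau^2\le\kappa(1-\tau)^2\le\frac\theta\Lambda,\qquad \kappa\tau(1-\tau)\le\frac{\theta A}{H\Lambda}\le\frac c\Lambda .$$

So the last two terms of (11) together are at least $\kappa$ times the left side of (12). □

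The next estimate involves no mapping $F$, and no sign is assumed for $\langle\xi,\eta\rangle$.

**Proposition 3.1** *If $\xi+\eta=-\theta e(x,v)$, then*

$$G(x,v)-G(x+\xi,v+\eta)\ \ge\ \frac c\theta\langle\xi,\eta\rangle .$$

**Proof.** In the notation of Lemmas 2.1 and 3.1,

$$Y=a^+-\alpha b-\xi,\qquad W=b^+-\alpha a-\eta,\qquad w_\alpha-w_1=\alpha a-e,\qquad y_1-y_\beta=\alpha b-e .$$

We pass to half-sums and half-differences. Put $m=(a+b)/2$, $k=(a-b)/2$ and $j=(\xi-\eta)/2$, and let

$$U=\frac{Y+W}2=m^+-\alpha m+\frac\theta2e,\qquad V=\frac{Y-W}2=\alpha k+k^+-j,\qquad X=\alpha m-e+\tau U .$$

Then

$$\langle\xi,\eta\rangle=\tfrac{\theta^2}4\|e\|^2-\|j\|^2,\qquad \langle W,Y\rangle=\|U\|^2-\|V\|^2,$$

and the last inner product in Lemma 3.1 equals $\|X\|^2-\|\alpha k-\tau V\|^2$. Using (7) for $G$ and (8) for $G^+$, we get

$$G-G^+=D(p_\alpha,p_\beta)+D(p_\beta^+,p_\alpha^+)+\alpha A\|m\|^2-A\|m^+\|^2+(1+\alpha)\big(\alpha\|k\|^2+\|k^+\|^2\big).$$

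Lemma 3.1 and (9) therefore give $G-G^+-\frac c\theta\langle\xi,\eta\rangle\ge Q_1+Q_2$, where

$$Q_1=B\|\alpha m\|^2-A\|m^+\|^2+\frac c\Lambda\|U\|^2+\kappa\|X\|^2-\frac{c\theta}4\|e\|^2,$$

$$Q_2=c\left(\frac{\|\alpha k\|^2}A+\frac{\|k^+\|^2}B+\frac{\|j\|^2}\theta-\frac{\|V\|^2}\Lambda\right)-\kappa\|\alpha k-\tau V\|^2 .$$

We show that both are nonnegative.

*The form $Q_2$.* The Cauchy–Schwarz inequality gives $\|k^+\|^2/B+\|j\|^2/\theta\ge\|V-\alpha k\|^2/H$. Since $\Lambda=A+H$,

$$\frac{\|\alpha k\|^2}A+\frac{\|V-\alpha k\|^2}H-\frac{\|V\|^2}\Lambda=\frac\Lambda{AH}\|\alpha k-\tau V\|^2 .$$

By (10), $\kappa\le\Lambda/H\le c\Lambda/(AH)$. Hence $Q_2\ge0$.

*The form $Q_1$.* Put $Z=U/\Lambda-e/2$. Solving for $U$, $m$ and $m^+$, we find

$$U=\Lambda\Big(Z+\frac e2\Big),\qquad \alpha m=X-AZ+\frac{1+\alpha}2e,\qquad m^+=X+HZ+\frac{1+\beta}2e .$$

Substitute these into $Q_1$. By (9), the terms linear in $e$ add up to

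$$c\,\langle e,\ (X-AZ)-(X+HZ)+\Lambda Z\rangle=0,$$

and the coefficient of $\|e\|^2$ is $\frac c4[(1+\alpha)-(1+\beta)+\Lambda-\theta]=0$. What remains is

$$Q_1=(AB+\kappa)\|X\|^2-2A(2B+\theta)\langle X,Z\rangle+(A^2B-AH^2+c\Lambda)\|Z\|^2 .$$

Using (9) again, the outer coefficients are

$$AB+\kappa=\alpha\Big(B+\frac\theta2\Big)^2+\frac{\alpha\theta}4(2-H),\qquad A^2B-AH^2+c\Lambda=4AB+A\theta(2-H).$$

Since $2-H=3-\beta-\theta$, we conclude that

$$Q_1=\alpha\Big\|\Big(B+\frac\theta2\Big)X-2BZ\Big\|^2+\theta\,(3-\beta-\theta)\Big(\frac\alpha4\|X\|^2+A\|Z\|^2\Big)\ \ge\ 0.\qquad\square$$

We can now state the descent property for a general stepsize.

**Theorem 3.1** *Let $\phi(x,y)=\frac12\|x-y\|^2$, let $F$ be continuous and monotone, and assume (2). Then, for every $x\in R^n$, the point $x^+=T(x)$ satisfies*

$$g_{\alpha\beta}(x^+)\ \le\ g_{\alpha\beta}(x)-\frac{\beta-\alpha}{\theta\sqrt{\alpha\beta}}\,\langle F(x^+)-F(x),\,x^+-x\rangle\ \le\ g_{\alpha\beta}(x).\tag{13}$$

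*If $F$ is strictly monotone and $x$ does not solve VIP, then $g_{\alpha\beta}(x^+)<g_{\alpha\beta}(x)$.*

**Proof.** The inequality is invariant under the rescaling of Section 2. For $\rho=1$ it is Proposition 3.1 applied to (5). If $x$ is not a solution, then $e\ne0$, so $x^+\ne x$ by (1). This gives the last assertion. □

Fix $\rho$ and $\theta<2$, and let $\alpha,\beta\to1/\rho$ with $\alpha\beta=1/\rho^2$. By (4), $g_{\alpha\beta}/(\beta-\alpha)\to\frac12\|e\|^2$. So Theorem 3.1 contains the monotonicity of the residual as a limiting case.

The converse implication fails, as the following example shows. Take $S=R^2_+$, $\rho=\theta=1$ and

$$F(x)=(2x_2+8,\ 10-2x_1).$$

This mapping is monotone, and (1) takes $x=(3,4)$ to $x^+=(4,2)$. The squared residual falls from $25$ to $20$. The function $g_{1/2,\,2}$, which satisfies (2), falls from $59/4$ to $14$. But $g_{1/3,\,3}$ rises from $68/3$ to $24$.

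## 4. Necessity of the conditions

In this section $n\ge2$. Given $\phi,\alpha,\beta,\rho,\theta$, we say that *descent holds on $S$* if $g_{\alpha\beta}(T(x))\le g_{\alpha\beta}(x)$ for all $x$ whenever $F$ is affine with a symmetric positive definite matrix. This is a weak requirement, since it only concerns the minimization of strongly convex quadratics over $S$.

For $e\ne0$, the set

$$\mathcal B(e)=\{\delta:\ \langle\delta,\delta+\theta e\rangle\le0\}$$

is a ball whose boundary passes through the origin with normal $e$. We will use the following consequence repeatedly.

> (∗) If $\Phi$ is differentiable and $\Phi\le\Phi(0)$ on $\mathcal B(e)$, then $\nabla\Phi(0)$ is a multiple of $e$.

**Lemma 4.1** *Let $\phi$ satisfy C.1–C.4, and suppose that descent holds on $S$. Then*

$$G(x+\xi,v+\eta)\le G(x,v)\quad\text{whenever }\ \xi+\eta=-\theta e(x,v)\ \text{ and }\ \langle\xi,\eta\rangle\ge0.\tag{14}$$

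*If $\phi(x,y)=\frac12\|x-y\|^2$, then (14) also holds with $S$ replaced by its tangent cone $K$ at any point $\bar y\in S$.*

**Proof.** If $e=0$, then $\xi=\eta=0$. Otherwise the admissible $\xi$ form the ball $\mathcal B(e)$, and $\langle\xi,\eta\rangle>0$ in its interior. By continuity it suffices to treat that case. The matrix

$$M=I-\frac{\xi\xi^T}{\|\xi\|^2}+\frac{\eta\eta^T}{\langle\xi,\eta\rangle},$$

which is the BFGS update of $I$, is symmetric positive definite and satisfies $M\xi=\eta$. For $F(z)=v+M(z-x)$ we have $T(x)=x+\xi$ and $F(T(x))=v+\eta$. This proves (14).

Now let $\phi$ be quadratic. By translation and scaling, (14) holds for $S_t=(S-\bar y)/t$ for each $t>0$. As $t\downarrow0$ these sets increase, and their union is dense in $K$. Hence their projections converge to $P_K$ uniformly on bounded sets, and the functions $e$ and $G$ converge in the same way.

Take data $x,v,\xi,\eta$ for $K$ with $\langle\xi,\eta\rangle>0$, and put $\eta_t=-\theta e_{S_t}(x,v)-\xi$. Then $\eta_t\to\eta$, so (14) for $S_t$ applies to $(\xi,\eta_t)$ when $t$ is small. Letting $t\downarrow0$ gives (14) for $K$. □

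We now show that (2) cannot be weakened on any single non-affine set.

**Theorem 4.1** *Let $n\ge2$ and $\phi(x,y)=\frac12\|x-y\|^2$. Suppose that descent holds on some closed convex set $S$ that is not an affine subspace. Then (2) holds.*

**Proof.** Take a relative interior point of $S$, and let $\bar y$ be a nearest point of the relative boundary. A ball in the affine hull of $S$ touches the relative boundary from inside at $\bar y$. So the tangent cone $K$ at $\bar y$ is a half-space of a linear subspace. In suitable orthonormal coordinates,

$$K=K_1\times R_+\times K_3\times\dots\times K_n,$$

where each $K_i$ is $R$ or $\{0\}$. By Lemma 4.1, (14) holds for $K$. The function $G$ is a sum over coordinates, and we set all coordinates after the second to zero.

Call a coordinate *free* if its factor is $R$, and *fixed* if its factor is $\{0\}$. Its residual and its contribution to $G$ are

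$$\text{free: }\ e_i=v_i,\quad\frac{\beta-\alpha}{2\alpha\beta}v_i^2;\qquad\qquad\text{fixed: }\ e_i=x_i,\quad\frac{\beta-\alpha}2x_i^2 .$$

The factor $R_+$ obeys the free formulas when $x_2$ is large compared with $|v_2|$. It obeys the fixed formulas when $v_2$ is large compared with $|x_2|$. For a number $\delta_i$, consider the move

$$(\xi_i,\eta_i)=(-\theta e_i-\delta_i,\ \delta_i)\ \text{ if free},\qquad(\xi_i,\eta_i)=(\delta_i,\ -\theta e_i-\delta_i)\ \text{ if fixed}.\tag{15}$$

It changes $e_i$ to $e_i+\delta_i$, and $\xi_i\eta_i=-\delta_i(\delta_i+\theta e_i)$.

*The stepsize.* Choose $x_2$ or $v_2$ so large that, under all moves (15) with $\delta\in\mathcal B((1,1))$, the second coordinate behaves as the type opposite to the first. Take $e=(1,1)$. Up to the order of the two coordinates, the value of $G$ after the move is

$$\frac{\beta-\alpha}2\left(\frac{(1+\delta_1)^2}{\alpha\beta}+(1+\delta_2)^2\right).$$

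By (14) and (∗), its gradient at $\delta=0$ is parallel to $(1,1)$. Hence $\alpha\beta=1$.

*The threshold.* In the first coordinate take $e_1=1$, and make the move (15) with $\delta_1=s>0$. This raises $G$ by $\frac12(\beta-\alpha)(2s+s^2)$.

In the second coordinate take

$$x_2=v_2=\varepsilon,\qquad \xi_2=\eta_2=-\frac{\theta\varepsilon}2,\qquad\text{where }\ \varepsilon=\frac{2\sqrt{s(s+\theta)}}\theta .$$

Then $e_2=\varepsilon$, so $\xi+\eta=-\theta e$ and $\langle\xi,\eta\rangle=0$. At a point $x_2=v_2=t$, the factor $R_+$ contributes $(1-\alpha)t^2$ to $G$ if $t\ge0$. It contributes the larger amount $(\beta-1)t^2$ if $t<0$. Therefore

$$G^+-G\ \ge\ \frac{\beta-\alpha}2(2s+s^2)-(1-\alpha)\,\varepsilon^2\Big(\theta-\frac{\theta^2}4\Big)=(1-\alpha)(\beta+\theta-3)\,s+O(s^2).$$

By (14), the left side is nonpositive for every $s>0$. Hence $\beta+\theta\le3$. □

Affine sets have to be excluded from this theorem. On them, $\rho=1/\sqrt{\alpha\beta}$ gives $g_{\alpha\beta}=\frac12(\beta-\alpha)\|e\|^2$, so the ratio $\beta/\alpha$ plays no role. They do, however, determine the distance function.

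**Theorem 4.2** *Let $n\ge2$, and let $\phi$ satisfy C.1–C.4. If descent holds on every affine subspace of $R^n$, then*

$$\phi(x,y)=\frac{\|x-y\|^2}{2\rho\sqrt{\alpha\beta}}.\tag{16}$$

**Proof.** By convexity, C.2 and C.4,

$$\langle\nabla_y\phi(x,y),y-x\rangle\ge\phi(x,y)>0\quad\text{for }x\ne y.\tag{17}$$

We apply (14) to points, hyperplanes and lines in turn.

*Points.* Let $S=\{y\}$ and $x\ne y$. Then $e=x-y$ and $G=(\beta-\alpha)\phi(x,y)$. By (∗), $\nabla_x\phi(x,y)$ is a multiple of $x-y$. Spheres are connected because $n\ge2$, so $\phi(\cdot,y)$ is constant on spheres centered at $y$.

In particular, $\phi(y+u,y)=\phi(y-u,y)$. Differentiating this identity in $y$ and in $u$, and adding, we obtain

$$2\nabla_x\phi(y+u,y)=\nabla_y\phi(y-u,y)-\nabla_y\phi(y+u,y).$$

For $u\ne0$, the right side has positive inner product with $u$ by (17). Thus $\nabla_x\phi(x,y)$ is a *nonzero* multiple of $x-y$.

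*Hyperplanes.* Fix $x\ne y$, and let $S$ be the hyperplane through $y$ with normal $q=\nabla_y\phi(x,y)$. By (17), $q\ne0$ and $x\notin S$. At $v=0$ we have $y_\alpha=y_\beta=y$, and $e=x-P_S(x)$ is a nonzero multiple of $q$.

Adding a multiple of $q$ to $v$ does not change $G$. So (14) says that $\Phi(\xi)=G(x+\xi,-\xi)$ is at most $\Phi(0)$ on $\mathcal B(e)$. By (3) and (∗), the vector $\nabla\Phi(0)=(\beta-\alpha)\nabla_x\phi(x,y)$ is a multiple of $q$. With the previous step, this shows that $q$ is parallel to $x-y$. Hence $\phi(x,\cdot)$ is constant on spheres centered at $x$.

Fix $r>0$. On the pairs with $\|x-y\|=r$, we have shown that $\phi$ is a function of $x$ alone and also a function of $y$ alone. Any two points at distance at most $2r$ lie on a common sphere of radius $r$. So this function is locally constant, and therefore constant. Thus $\phi$ depends only on $\|x-y\|$, and

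$$\nabla_x\phi(x,y)=-\nabla_y\phi(x,y)=\psi(\|x-y\|)\,(x-y)\qquad(x\ne y),$$

where $\psi$ is continuous and positive on $(0,\infty)$.

*Lines.* Let $S$ be the first coordinate axis. Take $x=(0,r,0,\dots,0)$ and $v=(s,0,\dots,0)$ with $r,s>0$, so that $e=(s,r,0,\dots,0)$. The function $G$ depends on neither $x_1$ nor $v_2$. Apply (14) to the moves (15), with the first coordinate free and the second fixed. By (∗), the vector $(\partial G/\partial v_1,\ \partial G/\partial x_2)$ is parallel to $(s,r)$.

Write $y_\gamma=(-t_\gamma,0,\dots,0)$ and $\psi_\gamma=\psi\big(\sqrt{r^2+t_\gamma^2}\big)$. The optimality condition for $y_\gamma$ is $\gamma\psi_\gamma t_\gamma=s$. It shows that $t_\alpha$ and $t_\beta$ are positive and distinct. By (3),

$$\frac{\partial G}{\partial v_1}=t_\alpha-t_\beta,\qquad\frac{\partial G}{\partial x_2}=r(\beta\psi_\beta-\alpha\psi_\alpha)=\frac{rs\,(t_\alpha-t_\beta)}{t_\alpha t_\beta}.$$

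Parallelism therefore means $t_\alpha t_\beta=s^2$, that is, $\alpha\beta\,\psi_\alpha\psi_\beta=1$. As $s\downarrow0$, continuity of $y_\gamma$ gives $t_\gamma\to0$. Hence $\psi(r)=1/\sqrt{\alpha\beta}$ for every $r>0$, which is (16) for $\rho=1$. □

The three theorems together settle the question for the whole family of [19].

**Corollary 4.1** *Let $n\ge2$, and let $\phi$ satisfy C.1–C.4. The inequality $g_{\alpha\beta}\circ T\le g_{\alpha\beta}$ holds for every nonempty closed convex set $S$ and every continuous monotone $F$ if and only if $\phi$ is given by (16) and $\theta+\sqrt{\beta/\alpha}\le3$.*

**Proof.** Theorem 4.2 shows that (16) is necessary. Given (16), absorb the factor $1/(\rho\sqrt{\alpha\beta})$ into $\alpha$ and $\beta$. This preserves $g_{\alpha\beta}$ and $\beta/\alpha$, and it makes the first condition in (2) true. Now apply Theorems 3.1 and 4.1. □

## 5. Descent method

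In this section $\phi(x,y)=\frac12\|x-y\|^2$. The D-gap function is often used to globalize Newton-type methods, as in [13], and such methods can stall at stationary points that are not solutions. Theorem 3.1 lets (1) serve as a spacer step in the sense of [8], with no line search and no knowledge of the constants of $F$.

**Algorithm**

**Step 1:** Choose $x^0\in R^n$ and parameters satisfying (2). Set $k:=0$.

**Step 2:** Stop if $g_{\alpha\beta}(x^k)=0$.

**Step 3:** Compute $\hat x^k:=T(x^k)$ from (1).

**Step 4:** Let $x^{k+1}$ be any point with $g_{\alpha\beta}(x^{k+1})\le g_{\alpha\beta}(\hat x^k)$. Increase $k$ by one and go to Step 2.

Step 3 requires the solution of a strongly monotone equation, which is a linear system when $F$ is affine. Step 4 may consist of any number of gradient or Newton steps, or of none.

**Theorem 5.1** *Let $F$ be continuous and monotone, and let the algorithm generate an infinite sequence $\{x^k\}$. Then $\{g_{\alpha\beta}(x^k)\}$ is nonincreasing, and the following hold.*

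**(a)** *If $F$ is strictly monotone, every accumulation point of $\{x^k\}$ solves VIP. If $S$ is also compact, $\{x^k\}$ converges to the unique solution.*

**(b)** *If $F$ is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L$, then*

$$g_{\alpha\beta}(x^{k+1})\le\Big(1-\frac{\theta\rho\mu}{(1+\rho L)^2}\Big)\,g_{\alpha\beta}(x^k).$$

**Proof.** By Theorem 3.1, $g_{\alpha\beta}(x^{k+1})\le g_{\alpha\beta}(T(x^k))\le g_{\alpha\beta}(x^k)$.

(a) The sequences $\{g_{\alpha\beta}(x^k)\}$ and $\{g_{\alpha\beta}(T(x^k))\}$ have the same limit. By continuity, an accumulation point $\bar x$ satisfies $g_{\alpha\beta}(T(\bar x))=g_{\alpha\beta}(\bar x)$. So it is a solution by Theorem 3.1. If $S$ is compact, the left inequality in (4) shows that $\{x^k\}$ is bounded. Strict monotonicity allows at most one solution, so the sequence converges.

(b) With $\rho=1$, (5) gives $\theta\|e\|\le(1+L)\|\xi\|$, and $\langle\xi,\eta\rangle\ge\mu\|\xi\|^2$. By Proposition 3.1, Step 3 lowers $g_{\alpha\beta}$ by at least $(\beta-\alpha)\theta\mu\|e\|^2/(1+L)^2$. By Lemma 2.1, $(\beta-\alpha)\|e\|^2\ge g_{\alpha\beta}(x^k)$. □

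Consider the example in [19, Section 3], where $F(x)=(x-3)^3+1$, $S=[0,\infty)$, $\alpha=1/2$ and $\beta=2$. There $x=3$ is a stationary point of $g_{\alpha\beta}$ but not a solution. These parameters satisfy (2) with $\rho=\theta=1$. One step (1) moves from $3$ to about $2.32$ and lowers $g_{\alpha\beta}$ from $0.75$ to about $0.35$.

If Step 4 always returns $\hat x^k$, the algorithm is the Douglas–Rachford method itself. For a solvable monotone VIP, the known estimate $\|e\|^2=O(1/k)$ [2, 5] and Lemma 2.1 then give $g_{\alpha\beta}(x^k)=O(1/k)$. What Theorem 3.1 adds in this case is that the values never increase.

## 6. Concluding remarks

For $n\ge2$, we have identified all merit functions in the family of [19] that are nonincreasing along the Douglas–Rachford method on every monotone VIP. Up to a constant factor, they are Peng's functions of the scaled mapping $\rho F$, with parameter at most $3-\theta$.

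Theorem 3.1 extends to mixed variational inequalities with a proper closed convex function $h$. Define $f_\gamma$ by maximizing over $R^n$ with the extra term $-h(y)$, and replace projections by proximal mappings. For pairs in the graph of $\partial h$, put $D(p,p')=h(y')-h(y)+\langle w,y-y'\rangle$. This quantity is nonnegative, and (6), (7), (8) and (11) still hold. The proof in Section 3 uses nothing else about $S$.

The counterexamples in the proof of Theorem 4.1 have $\|\eta\|/\|\xi\|\to\infty$ as $s\downarrow0$. It remains open how far the range $\theta+\sqrt{\beta/\alpha}\le3$ can be enlarged when a Lipschitz constant of $\rho F$ is prescribed.
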